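# Hit-and-Run in Function Space Almost Surely Misses the Causal Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal bounds let an online learner use confounded offline data. Gong, You and Zhang compute them with a hit-and-run sampler that moves between densities along Gaussian process directions. They prove consistency for finite-dimensional ambiguity sets. We show that this guarantee does not extend to continuous variables. For every Matérn kernel, and more generally every stationary kernel with power-law spectral decay, the entire infinite trajectory almost surely stays a positive distance from any given density. For binary rewards and a continuous covariate, the sampler almost surely misses both bounds of every arm, under any finite family of bounded moment constraints and from any Slater point. In an example with a continuous reward, the true upper bound is close to 1, while with high probability the sampled bound stays close to 0 forever. Arm elimination then causes linear regret. The proofs rest on an exact Itô-type identity for one hit-and-run step and a comparison theorem valid in separable Banach spaces. Consistency is recovered by restarting the chain or by using a suitably constructed analytic kernel.

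## 1 Introduction

Confounded data rarely determine the mean reward of an action, but they often confine it to an interval. A bandit algorithm can use such intervals to discard arms before pulling them. This is safe only if the computed intervals contain the true means.

Gong, You and Zhang (2023), henceforth GYZ, compute the intervals by searching over joint densities that satisfy finitely many moment constraints. Their Algorithm 1 draws a Gaussian process, projects it onto the null space of the equality constraints, and moves to a uniform point of the resulting feasible chord. The smallest and largest causal effects encountered are the reported bounds. The algorithm is formulated for discrete, continuous and mixed variables. Its guarantees (their Proposition 2 and Theorems 1 and 2) assume that the feasible set is finite-dimensional.

Under a Slater condition, that assumption fails as soon as one variable is continuous. It might still be only a convenience of the proof. There is no uniform distribution in infinite dimensions, but optimization does not need one. The chain only has to come close to an optimizer at some time, and even its first step can land near any feasible density.

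We show that the assumption cannot be removed. The chain accumulates fine-scale roughness that the constraints cannot erase, and its early chances of approaching a given density do not recur.

### 1.1 Our Contributions

**A comparison theorem for hit-and-run.** We derive an identity that separates one step into a heat-equation term and a boundary term (Proposition 2). It yields a dimension-free comparison between the chain and an unconstrained Gaussian (Theorem 1), and a criterion for a set to be avoided forever (Theorem 2). In particular, if the direction law has a power-law small-ball exponent, hit-and-run has no invariant probability on the interior of any bounded convex body (Corollary 1).

**Inconsistency of sampled causal bounds.** For a kernel of smoothness $s$ in $d$ continuous variables, the probability of ever coming within $\epsilon$ of a given density is $O(\epsilon^{d/(d+3s)})$. This holds even if closeness is required only on a fixed fraction of the domain (Theorem 3). We deduce that both causal bounds are missed almost surely (Theorem 4), and that the error can be nearly the whole reward range (Theorem 5).

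**Two repairs.** Restarting restores consistency for these kernels. Some analytic kernels are consistent without restarts (Proposition 3). Infinite dimensionality alone therefore does not explain the failure, and a hypothesis on the kernel is necessary.

### 1.2 Related Works

**Causal bounds.** Worst-case bounds on treatment effects go back to Manski (1990). Li and Pearl (2022) give nonlinear programs for partially observed back-door variables. GYZ is the closest work. Our results are consistent with their finite-dimensional theorems and with their finite-dimensional approximation of compact density classes.

**Hit-and-run.** Smith (1984) and Bélisle, Romeijn and Smith (1993) prove convergence in Euclidean space. Quantitative analyses include Lovász and Vempala (2006), Kook and Vempala (2026) and Zhang (2026). Bou-Rabee, Eberle and Oberdörster (2024) treat general direction laws with Gaussian targets. These results are finite-dimensional and use an invariant law. We know of no earlier recurrence or transience theorem for the uniform-chord chain in infinite dimensions.

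**Sampling in high and infinite dimensions.** Cotter et al. (2013) design function-space chains that preserve a given target. Bandeira et al. (2022) prove hitting-time lower bounds for cold-start MCMC as the dimension grows. Our lower bounds concern a fixed instance and an infinite run.

**Sources of the techniques.** Our boundary inequality is a discrete counterpart of the monotonicity of reflection in convex sets (Tanaka, 1979). Zambotti (2002) connects reflection to Gaussian integration by parts. The logarithmic heat potential is familiar from stochastic proofs of Gaussian inequalities (Lehec, 2013). Lemma 2 is the sieve of van der Vaart and van Zanten (2008), which builds on Kuelbs and Li (1993). We use strong local nondeterminism in the sense of Pitt (1978).

### 1.3 Organization

Section 2 describes the sampler. Section 3 develops the general theory, and Section 4 applies it to causal bounds. Proofs are in Appendices A–C. Appendix D states the published facts (F1)–(F6) that we use.

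## 2 Preliminaries

### 2.1 Ambiguity Sets and Causal Bounds

Let a finite set $J$ index the values of the discrete variables, and let there be $d\ge1$ continuous variables. The sample space is $\Omega=\bigcup_{j\in J}\{j\}\times\Omega_j$, where each *sheet* $\Omega_j\subset[0,1]^d$ is a finite union of nondegenerate closed boxes. The reference measure $\nu$ is Lebesgue measure on each sheet. Inequalities between densities hold almost everywhere. As in GYZ, the ambiguity set is

$$
\mathcal P=\Big\{\rho\in L^2(\nu):\ \rho\ge0,\ \int\alpha_i\rho\,d\nu=\beta_i\ (i\le m),\ \int\alpha_i\rho\,d\nu\le\beta_i\ (m<i\le m')\Big\}.
$$

The $\alpha_i$ are bounded Borel functions, with $\alpha_1\equiv1$ and $\beta_1=1$. A *Slater point* is a member of $\mathcal P$ that is bounded away from zero and satisfies the inequality constraints strictly.

The variables are an action $A$ from a finite set, a reward $Y\in[0,1]$, and covariates $(W,U)$, of which $U$ is hidden. The mean reward of arm $a$ is

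$$
V_a(\rho)=\mathbb E_\rho\big[\mathbb E_\rho[Y\mid A=a,W,U]\big].
$$

The causal bounds $l(a)$ and $h(a)$ are its infimum and supremum over the almost everywhere positive members of $\mathcal P$.

### 2.2 The Sampler

Let $\Pi$ be the $L^2$ projection onto $\{\alpha_1,\dots,\alpha_m\}^\perp$. Let $G_1,G_2,\dots$ be independent copies of a centered Gaussian process $G$ with continuous paths. Starting from a Slater point $\rho_0$, the GYZ sampler sets

$$
\rho_t=\rho_{t-1}+\lambda_t\Pi G_t,\qquad \lambda_t\sim\mathrm{Uniform}\{\lambda:\rho_{t-1}+\lambda\Pi G_t\in\mathcal P\}.
$$

Since $\Pi$ is bounded in the supremum norm, there is $r>0$ such that

$$
\rho_0+\Pi x\in\mathcal P\quad\text{for all }x\in C(\Omega)\text{ with }\|x\|_\infty\le r. \tag{1}
$$

### 2.3 Kernels of Finite Smoothness

**Assumption 1.** The process $G$ is the restriction to $\Omega$ of a continuous centered Gaussian process on $J\times[0,1]^d$. For some $s>0$ and $C_0\ge1$, the latter satisfies:

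(a) $-\log\mathbb P(\|G\|_\infty<\eta)\le C_0(1+\eta^{-d/s})$ for all $\eta>0$;

(b) $\operatorname{Var}(G(y)\mid G(y_1),\dots,G(y_k))\ge h^{2s}/C_0$ whenever $0<h\le1$, the points lie in one sheet, and $\min_i|y-y_i|\ge h$.

**Proposition 1.** *Suppose the sheets carry independent copies of a stationary process whose spectral density lies between two positive multiples of $(1+|\xi|^2)^{-s-d/2}$. Then Assumption 1 holds, and $G$ has full support in $C(\Omega)$.*

This includes the Matérn kernels of every smoothness, length scale and variance.

## 3 Hit-and-Run in a Banach Space

Let $G$ be a centered Gaussian element of a separable Banach space $\mathbb B$. Its small-ball exponent is $\varphi(\eta)=-\log\mathbb P(\|G\|<\eta)$.

**Assumption 2.** The set $\mathcal C\subset\mathbb B$ is closed and convex, and contains the ball of radius $r$ about $0$. There is a continuous linear map $Q:\mathbb B\to\mathbb R^3$ such that $QG\sim\mathcal N(0,I_3)$ and $|Qx|\le R$ on $\mathcal C$.

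For an interior point $x$ and a direction $z$, write $\{\lambda:x+\lambda z\in\mathcal C\}=[-b_-,b_+]$. Starting from $X_0=0$, hit-and-run sets

$$
X_t=X_{t-1}+\lambda_tG_t,\qquad \lambda_t=\zeta_tb_+-(1-\zeta_t)b_-,
$$

where $b_\pm$ are evaluated at $(X_{t-1},G_t)$ and the $\zeta_t$ are independent uniforms on $(0,1)$. Almost surely every chord is bounded and every $X_t$ is interior. We measure time by the clock $\tau_t=\sum_{i\le t}\lambda_i^2$.

### 3.1 A One-Step Identity

The step size depends on the direction, so the increment is not Gaussian and in general is not centered. The next result accounts for this dependence exactly. Write $\mathcal L=\partial_\tau+\frac12\Delta$.

**Proposition 2.** *Let $\mathcal C\subset\mathbb R^n$ be closed and convex, with bounded image under some rank-three orthogonal projection $P$. Fix an interior point $x$ and $\zeta\in(0,1)$, and put $\lambda(z)=\zeta b_+(z)-(1-\zeta)b_-(z)$. Let $F(x,\tau)$ be smooth with bounded derivatives, and zero for large $\tau$. For $Z\sim\mathcal N(0,I_n)$ and $\lambda=\lambda(Z)$,*

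$$
\begin{aligned}
\mathbb EF(x+\lambda Z,\tau+\lambda^2)-F(x,\tau)
={}&\mathbb E\big\langle\nabla\lambda,\nabla F(x+\lambda Z,\tau+\lambda^2)\big\rangle\\
&+\mathbb E\int_0^\lambda2u\,\mathcal LF(x+uZ,\tau+u^2)\,du .
\end{aligned}\tag{2}
$$

*Moreover, almost surely,*

$$
\langle\nabla\lambda,\ x+\lambda Z-y\rangle\le(b_-+\lambda)(b_+-\lambda)\qquad\text{for all }y\in\mathcal C. \tag{3}
$$

### 3.2 Comparison with an Unconstrained Gaussian

Inequality (3) contains no dimension factor, which allows us to pass to infinite dimensions. The resulting theorem says that a feasible set that a Gaussian can reach from the starting point remains within reach along the trajectory.

**Theorem 1.** *Under Assumption 2, let $D\subset\mathcal C$ be bounded and open, and let $T,M>0$ satisfy $\mathbb P(\sqrt TG\in D)\ge e^{-M/T}$. Put $p_v(x)=\mathbb P(x+\sqrt vG\in\overline D)$. With probability at least $1-C(1+T)/M$,*

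$$
p_{T-\tau_t}(X_t)\ge e^{-2M/(T-\tau_t)}\qquad\text{for every $t$ with }\tau_t<T .
$$

*The constant $C$ depends only on $R$.*

### 3.3 Sets That the Chain Avoids

The set $D$ need not be convex. We may therefore take a ball and delete a neighborhood of a target.

**Theorem 2.** *Under Assumption 2, suppose that $\varphi(\eta)\le C_0(1+\eta^{-\gamma})$ for all $\eta>0$, where $\gamma>0$ and $C_0\ge1$. Let $\mathcal B$ be a Borel set, and let $\epsilon,c_0>0$ satisfy*

$$
\sup_{x\in\mathbb B}\mathbb P\big(\operatorname{dist}(x+qG,\mathcal B)\le\epsilon\big)\le e^{-c_0(q/\epsilon)^\gamma}\qquad\text{for all }q\ge\epsilon/c_0. \tag{4}
$$

*Then*

$$
\mathbb P(X_t\in\mathcal B\text{ for some }t\ge1)\le C\epsilon^{\gamma/(\gamma+3)},
$$

*where $C$ depends only on $C_0,c_0,\gamma,r,R$ and an upper bound on $\mathbb E\|G\|$.*

**Corollary 1.** *Suppose $\varphi(\eta)\asymp\eta^{-\gamma}$ as $\eta\to0$, with $\gamma>0$. Run hit-and-run from an interior point of a bounded closed convex set. For every $g\in\mathbb B$, almost surely $\inf_{t\ge1}\|X_t-g\|>0$. No invariant probability is carried by the interior of the set.*

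## 4 Consequences for Causal Bounds

### 4.1 The Sampler Avoids Every Fixed Density

Corollary 1 is not enough for causal effects, since two densities can be far apart in supremum norm and still agree on most of $\Omega$. We need the following stronger statement.

**Theorem 3.** *Under Assumption 1, let $S$ be a cube in one sheet of $\Omega$, and let $\delta\in(0,1]$. For every Borel function $g$ and every $\epsilon>0$,*

$$
\mathbb P\Big(\exists t\ge1:\ \nu\{y\in S:|\rho_t(y)-g(y)|\le\epsilon\}\ge\delta\,\nu(S)\Big)\le C\epsilon^{d/(d+3s)} .
$$

*The constant $C$ depends only on $S,\delta,m,r$ and the law of $G$ on $J\times[0,1]^d$.*

**Corollary 2.** *Under Assumption 1, uniformly in $g\in L^1(\nu)$,*

$$
\mathbb P\big(\exists t\ge1:\|\rho_t-g\|_{L^1}\le\epsilon\big)=O(\epsilon^{d/(d+3s)}).
$$

*Almost surely the samples are nowhere dense in $\mathcal P$, in both $L^1$ and $L^2$. The sampler has no invariant probability on the Slater points.*

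**Remark 1.** The proof of Theorem 3 uses only (1) and the fact that $\mathcal P$ is a closed convex set of probability densities. It therefore allows further constraints $\kappa_1\le\rho\le\kappa_2$, provided $\rho_0$ satisfies them with a positive margin. Consistency thus fails even on an $L^2$-bounded set, for the Lipschitz objective $-\|\rho-g\|_{L^2}$ with $g\in\mathcal P$.

**Remark 2.** GYZ's Algorithm 2 passes each sample to a local optimizer. Its convergence proof requires a visit to a small ball around a global optimizer. By Corollary 2, the probability of even one visit tends to zero with the radius. An optimizer with a large basin of attraction may still succeed.

### 4.2 Both Bounds Are Missed

**Theorem 4.** *Let $\Omega=\mathcal A\times\{0,1\}\times\mathcal Z$, where $|\mathcal A|\ge2$ and the range $\mathcal Z$ of $(W,U)$ consists of finitely many copies of $[0,1]^d$. Under Assumption 1, for every ambiguity set as in Section 2.1, every Slater starting point and every arm $a$, almost surely*

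$$
l(a)<\inf_{t\ge1}V_a(\rho_t)\le\sup_{t\ge1}V_a(\rho_t)<h(a).
$$

### 4.3 Negative Transfer

The gap can be nearly maximal. The next instance uses the information in GYZ's running example: a binned observational distribution and the marginal of $U$.

**Theorem 5.** *Fix a process on $\{0,1\}^2\times[0,1]$ satisfying Assumption 1, and let $\delta\in(0,1/8]$. There is a two-arm instance with binary $U$, four equality constraints and a piecewise constant Slater starting point such that*

$$
h(1)\ge1-3\delta,\qquad \mathbb P\Big(\sup_{t\ge1}V_1(\rho_t)\le2\delta\Big)\ge1-\delta .
$$

*On this event, whatever the number of samples, the sampled upper bound of arm 1 is below the sampled lower bound of arm 0. Given these bounds, GYZ's Algorithm 3 eliminates arm 1. In one compatible model it then incurs regret at least $1/2-3\delta$ in every round.*

### 4.4 Restoring Consistency

**Proposition 3.** *Let $\rho_0$ be a continuous Slater point. In each case below, the samples are almost surely $L^2$-dense in $\mathcal P$, and the sampled bounds converge almost surely to $l(a)$ and $h(a)$.*

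*(a) The process $G$ has full support in $C(\Omega)$, and the chain is restarted at $\rho_0$ after each step.*

*(b) The chain is never restarted and uses a suitable kernel depending on $\mathcal P$ and $\rho_0$. This kernel can be chosen strictly positive definite and real analytic on each sheet.*

## 5 Conclusions

The finite-dimensionality assumption cannot be removed from the consistency theory of the GYZ sampler. With continuous variables and a kernel of finite smoothness, an infinite run can return an interval that is too narrow, and arm elimination can turn this error into linear regret.

The exact boundary between consistent and inconsistent kernels remains open. In particular, our results do not decide the case of the squared exponential kernel. They also do not cover compact density classes, where (1) fails, or determine the size of the limiting gap in a general instance.

# Appendix

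## A Proofs for Section 2

### A.1 Proof of Proposition 1

By the upper spectral bound, adding an independent Gaussian process to one sheet of $G$ gives a multiple of the Matérn process. Facts (F2) and (F4), with independence of the sheets, give (a).

For (b), take a smooth function $\phi$ supported in the open unit ball, with $\phi(0)=1$. Put $\phi_h=\phi((\cdot-y)/h)$. For any coefficients $c_i$ we have $\phi_h(y)-\sum_ic_i\phi_h(y_i)=1$. Fourier inversion, Cauchy–Schwarz and the lower spectral bound give

$$
1\le C\operatorname{Var}\Big(G(y)-\sum_ic_iG(y_i)\Big)\int|\widehat{\phi_h}(\xi)|^2(1+|\xi|^2)^{s+d/2}\,d\xi .
$$

By scaling, the integral is at most $Ch^{-2s}$ for $h\le1$. This proves (b).

The Cameron–Martin space contains the restrictions of all smooth compactly supported functions on each sheet. Full support follows from (F1). ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 2

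Let $\kappa$ be the Minkowski functional of $\mathcal C-x$. It is convex and Lipschitz, and $b_\pm(z)=1/\kappa(\pm z)\le C/|Pz|$. Hence $\lambda$ is locally Lipschitz off $\ker P$, and $|\nabla\lambda(z)|\le C|Pz|^{-2}$ almost everywhere. This bound is Gaussian integrable because $P$ has rank three. Constants in this proof may depend on $x$ and $F$.

Define the bounded vector field

$$
\Xi(z)=\int_0^{\lambda(z)}\nabla F(x+uz,\tau+u^2)\,du .
$$

Its partial derivatives are bounded by $C(1+|Pz|^{-2})$. Almost every line parallel to a coordinate axis misses $\ker P$, so $\Xi$ is locally absolutely continuous on that line. Gaussian integration by parts therefore gives $\mathbb E\langle Z,\Xi(Z)\rangle=\mathbb E\operatorname{div}\Xi(Z)$.

With integrands evaluated at $(x+uz,\tau+u^2)$, the chain rule gives

$$
F(x+\lambda z,\tau+\lambda^2)-F(x,\tau)=\langle z,\Xi(z)\rangle+\int_0^\lambda2u\,\partial_\tau F\,du,
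$$

$$
\operatorname{div}\Xi(z)=\langle\nabla\lambda,\nabla F(x+\lambda z,\tau+\lambda^2)\rangle+\int_0^\lambda u\,\Delta F\,du .
$$

Taking expectations proves (2).

At a point $z$ where $\kappa$ is differentiable, convexity and homogeneity give $\langle\nabla\kappa(z),z\rangle=\kappa(z)$. They also give $\langle\nabla\kappa(z),y-x\rangle\le\kappa(y-x)\le1$ for $y\in\mathcal C$. Since $\nabla b_+=-b_+^2\nabla\kappa(z)$ and $\nabla b_-=b_-^2(\nabla\kappa)(-z)$,

$$
\langle\nabla b_+,x+\lambda z-y\rangle\le b_+(b_+-\lambda),\qquad
\langle-\nabla b_-,x+\lambda z-y\rangle\le b_-(b_-+\lambda).
$$

Multiply these by $\zeta=(b_-+\lambda)/(b_-+b_+)$ and $1-\zeta=(b_+-\lambda)/(b_-+b_+)$ respectively, and add. The result is (3). ∎

### B.2 Proof of Theorem 1

We first bound the boundary error by the advance of the clock. The bound must hold even near a corner, where rare long chords can dominate.

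**Lemma 1.** *In the setting of Proposition 2, suppose $|Py|\le R'$ on $\mathcal C$, and let $\zeta$ be uniform. For every $\Lambda\ge1$,*

$$
\mathbb E\big[(b_-+\lambda)(b_+-\lambda)\mathbf 1\{|\lambda|\le\Lambda\}\big]\le C(R')\,\mathbb E[\lambda^2\wedge\Lambda^2].
$$

*Proof.* Put $\mu=b_-\wedge b_+$, $b=b_-\vee b_+$ and $\beta=b\wedge\Lambda$. For $u\in[-b_-,b_+]$,

$$
\frac{(b_-+u)(b_+-u)}{b_-+b_+}\le(b_-+u)\wedge(b_+-u)\le\mu+|u|.
$$

Conditionally on $Z$, the left side of the lemma is thus at most $2\mu\beta+\beta^2\le\mu^2+2\beta^2$. On the other hand,

$$
\mathbb E[\lambda^2\wedge\Lambda^2\mid Z]\ge\frac1{2b}\int_0^b(u\beta/b)^2\,du=\beta^2/6 .
$$

Since $\mu\wedge1\le\beta$, it suffices to prove $\mathbb E\mu^2\le C(R')\,\mathbb E[\mu^2\wedge1]$.

The set $K=(\mathcal C-x)\cap(x-\mathcal C)$ is symmetric and convex, and $|Pz|\le R'$ on $K$. Also, $\mu\ge u$ exactly when $Z\in K/u$. Put $K_0=K\cap\operatorname{range}P$.

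Fix $u\ge2$, condition on $(I-P)Z$, and consider the resulting three-dimensional sections of $K/u$ and $K$. If the first contains a point $y_0$, then it lies in $y_0+(2/u)K_0$, while the second contains $y_0+K_0/2$. Both lie in the ball of radius $R'$, on which the Gaussian density varies by a factor of at most $e^{R'^2/2}$. Hence

$$
\mathbb P(\mu\ge u)\le e^{R'^2/2}(4/u)^3\,\mathbb P(\mu\ge1).
$$

This also holds trivially for $1\le u\le2$. Integrating against $2u\,du$ over $[1,\infty)$ completes the proof. ∎

We now prove the theorem.

**Step 1: Truncation.** Expand $G=\sum_iZ_ie_i$ as in (F1). Identify the span of $e_1,\dots,e_n$ with $\mathbb R^n$, and let $\mathcal C_n$ and $D_n$ be the corresponding sections. Run a chain $(X^n_t,\tau^n_t)$ on $\mathcal C_n$ with the truncated directions and the same $\zeta_t$.

The endpoints of a bounded chord are continuous in its direction and its interior base point. Thus $(X^n_t,\tau^n_t)\to(X_t,\tau_t)$ almost surely for each $t$.

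The restriction $Q_n$ of $Q$ satisfies $Q_nQ_n^\top\to I_3$. For large $n$, the projection $P$ onto its row space therefore has rank three and satisfies $|Px|\le2R$ on $\mathcal C_n$. Since $D$ is open, we also have $\mathbb P(\sqrt TZ\in D_n)\ge e^{-3M/(2T)}$ for large $n$. Fix such an $n$.

**Step 2: A Lyapunov function.** For $v=T-\tau>0$, let $H$ be the event $\{x+\sqrt vZ\in D_n\}$. Define

$$
\Phi(x,\tau)=-v\log\mathbb P(H),\qquad \bar z=\mathbb E[Z\mid H].
$$

Differentiating the Gaussian density gives $\nabla\Phi=-\sqrt v\,\bar z$. Hence $x-\nabla\Phi$ is an average of points of $D_n$, and so lies in $\mathcal C_n$.

By Jensen's inequality,

$$
e^{|\bar z|^2}\le\mathbb E[e^{\langle\bar z,Z\rangle}\mid H]\le e^{|\bar z|^2/2}/\mathbb P(H),
$$

so $|\nabla\Phi|^2\le2\Phi$. Since $\mathcal L$ annihilates $(x,\tau)\mapsto\mathbb P(H)$,

$$
\mathcal L\Phi=\big(\tfrac12|\nabla\Phi|^2-\Phi\big)/v\le0 .
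$$

Fix $T'<T$. Let $\chi$ be smooth and nonincreasing, equal to 1 on $[0,T']$ and to 0 beyond $(T+T')/2$. Fix a smooth nondecreasing $\psi$ equal to 0 on $(-\infty,3/2]$ and to 1 on $[2,\infty)$. Set $F=\chi(\tau)\psi(\Phi/M)$, extended by zero for $\tau\ge T$.

The set $D_n$ is bounded and $|\nabla\Phi|^2\le2\Phi$, so $\{\Phi\le2M\}$ is bounded. Thus $F$ has bounded derivatives. Moreover $F(0,0)=0$ and, for an absolute constant $C$,

$$
\mathcal LF\le C/M,\qquad \nabla F=\omega\,(x-y)\quad\text{with }0\le\omega\le C/M,\ y\in\mathcal C_n .
$$

For the first bound, the terms involving $\chi'$ and $\mathcal L\Phi$ are nonpositive, and $|\nabla\Phi|^2\le4M$ wherever $\psi''(\Phi/M)\ne0$.

**Step 3: Stopping.** Put $\Lambda=1\vee\sqrt T$. Because $F$ vanishes for $\tau\ge T$, Proposition 2 and Lemma 1 bound its expected one-step increase by

$$
\frac{C(R)}M\,\mathbb E[\lambda^2\wedge\Lambda^2].
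$$

Stop the chain when $F=1$ or $\tau_t^n\ge T$. The sum of $\lambda^2\wedge\Lambda^2$ up to that time is at most $T+\Lambda^2$. Optional stopping gives

$$
\mathbb P\big(\exists t:\tau^n_t\le T',\ \Phi(X^n_t,\tau^n_t)\ge2M\big)\le C(R)(1+T)/M. \tag{5}
$$

**Step 4: The limit.** Suppose the conclusion of the theorem fails at some $t$ with $\tau_t<T'$. The portmanteau theorem for the closed set $\overline D$ shows that the event in (5) then occurs for all large $n$. Apply Fatou's lemma and let $T'\uparrow T$. ∎

### B.3 Proof of Theorem 2

**Lemma 2.** *If $L\ge\max\{1,\varphi(\eta)\}$, there is an open symmetric convex set $K$ with $\mathbb P(G\notin K)<e^{-L}$ that is covered by at most $e^{5L}$ balls of radius $3\eta$.*

*Proof.* Take $K=\{\|x\|<\eta\}+\sqrt{8L}\,\mathbb H_1$, where $\mathbb H_1$ is the Cameron–Martin unit ball. The normal distribution function satisfies $\mathsf N(-\sqrt{2L})<e^{-L}$. Borell's inequality (F3) therefore gives $\mathbb P(G\notin K)\le\mathsf N(-\sqrt{2L})<e^{-L}$.

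The open $\eta$-balls around a $2\eta$-separated subset of $\sqrt{8L}\,\mathbb H_1$ are disjoint. By (F3), each has probability at least $e^{-5L}$. A maximal such subset gives the cover. ∎

We now prove the theorem. By enlarging $C$, we may assume that $\epsilon$ is small. Fix $\theta\in(0,1/4)$ with $16C_0(18\theta)^{\gamma/2}\le c_0$, and put $T_0=\epsilon^{2\gamma/(\gamma+3)}$. For $T\ge T_0$ define

$$
\eta=\frac{\epsilon}{3\sqrt{2\theta T}},\qquad L=2C_0\eta^{-\gamma}.
$$

The choice of $\theta$ gives $8L\le c_0(\sqrt T/\epsilon)^\gamma$. As $\epsilon\to0$, uniformly in $T\ge T_0$, we have $\sqrt T/\epsilon\to\infty$ and $(1+T^{\gamma/2})/L\to0$. For small $\epsilon$, therefore,

$$
\eta\le1,\qquad \sqrt T\ge\epsilon/c_0,\qquad \varphi(r/\sqrt T)+1\le\theta L/2 .
$$

**Step 1: The comparison set.** Take $K$ from Lemma 2. The set $K'=\sqrt{2\theta T}\,K$ is covered by at most $e^{5L}$ balls of radius $\epsilon$, with centers $x_i$. Define the open set

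$$
D=\{\|x\|<r\}\setminus\bigcup_i\{x:\operatorname{dist}(x-x_i,\mathcal B)\le\epsilon\}.
$$

By (4),

$$
\mathbb P(\sqrt TG\in D)\ge e^{1-\theta L/2}-e^{5L-8L}\ge e^{-\theta L/2}.
$$

Thus Theorem 1 applies with $M=\theta TL/2$.

**Step 2: One window of clock time.** The set $\mathcal B+K'$ is open and disjoint from $D$, so it is disjoint from $\overline D$. If $x\in\mathcal B$ and $v\in[\theta T,2\theta T]$, then

$$
p_v(x)\le\mathbb P(\sqrt vG\notin K')\le\mathbb P(G\notin K)<e^{-L}\le e^{-2M/v}.
$$

Theorem 1 now gives

$$
\mathbb P\big(\exists t:X_t\in\mathcal B,\ (1-2\theta)T\le\tau_t\le(1-\theta)T\big)\le C(1+T^{-1})(\epsilon/\sqrt T)^\gamma .
$$

**Step 3: All times.** The windows with $T=T_0\big(\frac{1-\theta}{1-2\theta}\big)^j$, $j\ge0$, cover $[T_0,\infty)$. Their probabilities sum to at most $C\epsilon^\gamma T_0^{-1-\gamma/2}=C\epsilon^{\gamma/(\gamma+3)}$.

Finally, the first step size is uniform on an interval of length at least $2r/\|G_1\|$. Hence

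$$
\mathbb P(\tau_1<T_0)\le\sqrt{T_0}\,\mathbb E\|G\|/r\le C\epsilon^{\gamma/(\gamma+3)}.
$$

Since the clock is nondecreasing, this accounts for every $t\ge1$, whether or not $\tau_t$ diverges. ∎

### B.4 Proof of Corollary 1

Translate the starting point to $0$. The growth of $\varphi$ forces $G$ to have infinite rank, so a map $Q$ as in Assumption 2 exists.

Let $\mathcal B$ be the closed $\epsilon$-ball about $g$. By (F2), the left side of (4) is at most $e^{-\varphi(3\epsilon/q)}$. Thus (4) holds with $c_0$ independent of $\epsilon$. Apply Theorem 2 and let $\epsilon\to0$.

Taking $g$ to be the starting point shows that $\inf_{t\ge1}\|X_t-X_0\|>0$ almost surely from every interior start. By Poincaré recurrence, this infimum is almost surely zero for a stationary sequence in a separable metric space. Hence the interior carries no invariant probability. ∎

## C Proofs for Section 4

Throughout, let $\mathbb B=C(\Omega)$ and $\mathcal C=\{x:\rho_0+\Pi x\in\mathcal P\}$. This set is closed and convex, and contains the ball of radius $r$ by (1). The sampler is $\rho_t=\rho_0+\Pi X_t$.

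If $x$ is interior to $\mathcal C$, then $\rho_0+\Pi x$ is a mixture of $\rho_0$ and another feasible density, with positive weight on $\rho_0$. Hence every sample is a Slater point.

### C.1 Proof of Theorem 3

**Lemma 3.** *Under Assumption 1, there is $c>0$, depending only on $S,\delta,m,s,C_0$, with the following property. For every Borel function $f$, every space $\mathcal V$ of Borel functions with $\dim\mathcal V\le m$, and every $0<\eta\le c$,*

$$
\mathbb P\big(\exists\alpha\in\mathcal V:\ \nu\{y\in S:|f+G+\alpha|(y)\le\eta\}\ge\delta\nu(S)\big)\le e^{-c\eta^{-d/s}} .
$$

*Proof.* Divide $S$ into $n=N^d$ cubes of side $h$. Place one point in each, using a common uniformly random offset. A set of relative measure at least $\delta$ contains at least $\delta n/2$ grid points with probability at least $\delta/2$. By Fubini's theorem and a union bound, the probability in the lemma is at most

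$$
\frac2\delta\,2^n\,\sup_I\ \mathbb P\big(\exists\alpha\in\mathcal V:|f+G+\alpha|\le\eta\text{ on }I\big),
$$

where $I$ ranges over subsets of such grids with $|I|\ge\delta n/2$.

Fix $I$ and a basis of $\mathcal V|_I$. Choose $I'\subset I$ of size $\dim\mathcal V|_I$ that maximizes the absolute determinant of the evaluation matrix. By Cramer's rule there are coefficients $|c_{yy'}|\le1$ such that $\alpha(y)=\sum_{y'\in I'}c_{yy'}\alpha(y')$ for all $\alpha\in\mathcal V$ and $y\in I$. The last event therefore implies

$$
\Big|(f+G)(y)-\sum_{y'\in I'}c_{yy'}(f+G)(y')\Big|\le(m+1)\eta\qquad\text{for all }y\in I\setminus I'.
$$

Reveal $G$ on $I'$ first, and then at the other points one at a time. By Assumption 1(b), each displayed inequality has conditional probability at most $C_1\eta/h^s$, where $C_1=(m+1)\sqrt{C_0}$.

Take the largest $N$ for which $C_1\eta/h^s\le e^{-8/\delta}$. For small $\eta$ we have $n\asymp\eta^{-d/s}$ and $|I\setminus I'|\ge\delta n/4$. The total bound is then $(2/\delta)2^ne^{-2n}$, which is at most $e^{-n}$ for small $\eta$. ∎

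We now verify the hypotheses of Theorem 2 with $\gamma=d/s$. The quantities $\varphi$ and $\mathbb E\|G\|_\infty$ on $\Omega$ are bounded by their values on $J\times[0,1]^d$.

**The map $Q$.** By Assumption 1(b) and continuity of the kernel, the integrals of $G$ over $m+3$ sufficiently small disjoint cubes in $S$ have a nonsingular covariance matrix. The span of the indicators of these cubes has a three-dimensional subspace orthogonal to $\alpha_1,\dots,\alpha_m$. Choose a basis $\psi_1,\psi_2,\psi_3$ of this subspace so that $Qx=(\int\psi_ix\,d\nu)_{i\le3}$ satisfies $QG\sim\mathcal N(0,I_3)$.

The norms $\|\psi_i\|_\infty$ are bounded in terms of that covariance matrix alone. For $x\in\mathcal C$, the function $\Pi x$ is a difference of probability densities, so

$$
\Big|\int\psi_ix\,d\nu\Big|=\Big|\int\psi_i\,\Pi x\,d\nu\Big|\le2\|\psi_i\|_\infty .
$$

Thus Assumption 2 holds, with $R$ depending only on $S$, $m$ and the law of $G$.

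**Condition (4).** Take the closed set

$$
\mathcal B=\big\{x:\nu\{y\in S:|\rho_0+\Pi x-g|(y)\le\epsilon\}\ge\delta\nu(S)\big\}.
$$

If $\operatorname{dist}(x+qG,\mathcal B)\le\epsilon$, choose $x'\in\mathcal B$ within $2\epsilon$ of $x+qG$. The function $\alpha=\Pi x'-x'$ lies in the span of $\alpha_1,\dots,\alpha_m$. Moreover,

$$
|\rho_0+x-g+qG+\alpha|\le3\epsilon
$$

on a fraction at least $\delta$ of $S$. Divide by $q$ and apply Lemma 3 with $\eta=3\epsilon/q$. This gives (4) with $c_0=c\min\{3^{-\gamma},1/3\}$.

Theorem 2 now applies, and $\gamma/(\gamma+3)=d/(d+3s)$. ∎

### C.2 Proof of Corollary 2

If $\|\rho_t-g\|_{L^1}\le\epsilon$, then $|\rho_t-g|\le2\epsilon/\nu(S)$ on at least half of $S$. Theorem 3 gives the probability bound.

It follows that the $L^1$ closure of the samples almost surely misses a fixed countable $L^2$-dense subset of $\mathcal P$. Hence the samples are nowhere dense in either norm. The last assertion follows by taking $g=\rho_0$ and using Poincaré recurrence, as in B.4. ∎

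### C.3 Proof of Theorem 4

For a positive $\rho\in\mathcal P$, define functions on $\mathcal Z$ by $f_y=\rho(a,y,\cdot)$ and $f_*=\sum_{a'\ne a}\sum_y\rho(a',y,\cdot)$. Then

$$
V_a(\rho)=1-\int f_0-\int\frac{f_*f_0}{f_0+f_1}. \tag{6}
$$

We first show that $h(a)\ge1-\int f_0$. By (F5), there is a measurable $\sigma:\mathcal Z\to\{-1,1\}$ such that

$$
\int\alpha_i(a',y,z)\,\rho(a',y,z)\,\sigma(z)\,dz=0\qquad\text{for all }i,a',y.
$$

For $0<\vartheta<1$, multiply $f_0$ by $1+\vartheta\sigma$, and multiply the densities of all other arms by $1-\vartheta\sigma$. The new density is positive and feasible, and $\int f_0$ is unchanged. The last integrand in (6) becomes

$$
\frac{(1-\vartheta^2)f_*f_0}{(1+\vartheta\sigma)f_0+f_1}.
$$

It is bounded by $2f_*$ and tends to zero as $\vartheta\uparrow1$. Dominated convergence proves the claim, and hence

$$
h(a)-V_a(\rho)\ge\int\frac{f_*f_0}{f_0+f_1}. \tag{7}
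$$

Fix one copy $S$ of $[0,1]^d$ in $\mathcal Z$ and an arm $a'\ne a$. Apply Theorem 3 with $g=0$ and $\delta=1/4$ on the sheets $\{(a,0)\}\times S$ and $\{(a',0)\}\times S$. With probability $1-O(\epsilon^{d/(d+3s)})$, every sample has both $f_0>\epsilon$ and $f_*>\epsilon$ on a subset of $S$ of measure at least $1/2$.

By Markov's inequality, $f_0+f_1\le4$ outside a set of measure at most $1/4$. On this event, (7) gives $h(a)-V_a(\rho_t)\ge\epsilon^2/16$ for all $t\ge1$. Letting $\epsilon\to0$ proves the assertion for $h(a)$. Replacing $Y$ by $1-Y$ proves it for $l(a)$. ∎

### C.4 Proof of Theorem 5

**The instance.** Let $W$ be constant, and index the sheets by $(a,u)$. Let $\pi\in(0,\delta]$, to be chosen last. Arm 0 has reward range $I_0=[0.4,0.5]$. Arm 1 has reward range $I_1\cup I_2$, where $I_1=[0,\delta]$ and $I_2=[1-\pi,1]$. Besides normalization, impose

$$
\mathbb P(Y\in I_1)=\delta,\qquad\mathbb P(Y\in I_2)=\pi,\qquad\mathbb P(U=0)=2\delta .
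$$

Under $\rho_0$, let $U$ be independent of $(A,Y)$, and let $Y$ be uniform within each interval. Then $\rho_0\ge2\delta$.

The projection $\Pi$ subtracts the $\nu$-average given the interval and the $\nu$-average given $U$, and adds back the overall average. Its norm on bounded functions is at most 4. Hence (1) holds with $r=\delta/2$, whatever the value of $\pi$.

**The true bound.** Assign the following masses, uniformly within each cell.

| | $Y\in I_0$ | $Y\in I_1$ | $Y\in I_2$ |
|---|---|---|---|
| $U=0$ | $\delta$ | $\delta$ | $0$ |
| $U=1$ | $1-2\delta-\pi$ | $0$ | $\pi$ |

This density is feasible, and both arms have positive probability in both strata. It has $V_1\ge(1-2\delta)(1-\pi)>1-3\delta$. Mixing in a small multiple of $\rho_0$ gives a positive feasible density $\rho^\star$ with $V_1(\rho^\star)\ge1-3\delta$.

**The sampled bound.** Apply Theorem 3 with $g=0$ and fraction $1/2$ to $S=I_1$ in each sheet $(1,u)$. Its constant does not depend on $\pi$. There is therefore $\epsilon\in(0,1)$, independent of $\pi$, such that with probability at least $1-\delta$,

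$$
\mathbb P_{\rho_t}(Y\in I_1,U=u)\ge\epsilon\delta/2\qquad\text{for all }t\ge1\text{ and }u\in\{0,1\}.
$$

Choose $\pi=\epsilon\delta^2/2$. On this event, for all $t$ and $u$,

$$
\mathbb E_{\rho_t}[Y\mid A=1,U=u]\le\delta+\frac{2\pi}{\epsilon\delta}=2\delta .
$$

Thus $V_1(\rho_t)\le2\delta<0.4\le V_0(\rho_{t'})$ for all $t,t'\ge1$.

GYZ's Algorithm 3 discards any arm whose upper bound is below another arm's lower bound, so it discards arm 1. Under $\rho^\star$, each pull of arm 0 costs at least $1-3\delta-1/2$. ∎

### C.5 Proof of Proposition 3

**Interior points are dense.** Take $\rho\in\mathcal P$, $\vartheta\in(0,1)$, and a continuous $\tilde\rho\ge0$ close to $\rho$ in $L^2$. For $x=(1-\vartheta)(\tilde\rho-\rho_0)$,

$$
\rho_0+\Pi x=\vartheta\rho_0+(1-\vartheta)\tilde\rho-(1-\vartheta)(I-\Pi)(\tilde\rho-\rho).
$$

The last term has supremum norm $O(\|\tilde\rho-\rho\|_{L^2})$. For $\tilde\rho$ close enough to $\rho$, the left side is a Slater point, so $x$ is interior to $\mathcal C$. Letting $\vartheta\to0$ shows that $\rho_0+\Pi(\operatorname{int}\mathcal C)$ is $L^2$-dense in $\mathcal P$.

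The functional $V_a$ is $L^2$-continuous at every positive density, because the conditional means are bounded and converge in measure. It therefore suffices to prove that the samples are dense.

**Part (a).** Let $x$ be interior to $\mathcal C$. With positive probability, $G_1$ is close to $x$ and $\lambda_1$ is close to 1. Hence $x$ is in the support of $X_1$, and independent copies of $\rho_1$ are almost surely dense in $\mathcal P$.

**Part (b).** Enumerate the monomials on the individual sheets as $e_1,e_2,\dots$, with $\Pi e_1\ne0$. Their span is dense in $C(\Omega)$. Hence the compact convex sets

$$
\mathcal P_n=\mathcal P\cap\big(\rho_0+\operatorname{span}\{\Pi e_1,\dots,\Pi e_n\}\big)
$$

have dense union in $\mathcal P$. Fix a countable base $O_1,O_2,\dots$ of nonempty open subsets of $\mathcal P$. We construct $G=\sum_i\sigma_iZ_ie_i$ inductively, with $\sigma_1=1$.

Given $\sigma_1,\dots,\sigma_n>0$, the chain that uses only the first $n$ terms is, after a linear change of coordinates, ordinary hit-and-run on $\mathcal P_n$. By (F6), there is a time $t_n$ by which, with probability greater than $1-2^{-n}$, it visits every $O_i$ with $i\le n$ that meets $\mathcal P_n$.

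The first $t_n$ states are continuous in the directions. So there is $\eta_n\in(0,1)$ such that the same probability bound holds when each direction is perturbed by a random function of expected norm at most $\eta_n$. Choose

$$
0<\sigma_{n+1}\le\frac{2^{-n-1}}{(n+1)!}\min_{k\le n}\eta_k .
$$

For every $n$, the tail of the series after term $n$ has expected norm at most $\eta_n$. Each $O_i$ meets $\mathcal P_n$ for all large $n$, so the full chain visits it almost surely.

The kernel $\sum_i\sigma_i^2e_i\otimes e_i$ is analytic by the factorial decay. It is strictly positive definite because the $e_i$ have dense span. ∎

## D Related Materials

Facts (F1)–(F3) are standard; see Bogachev (1998). Here $G$ is a centered Gaussian element of a separable Banach space, $\mathbb H$ is its Cameron–Martin space with unit ball $\mathbb H_1$, and $\mathsf N$ is the standard normal distribution function.

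**(F1) Series expansion and support.** For an orthonormal basis $(e_i)$ of $\mathbb H$, one has $G=\sum_iZ_ie_i$ with independent standard normal $Z_i$, and the series converges almost surely in norm. The support of $G$ is the closure of $\mathbb H$, and $\mathbb E\|G\|<\infty$.

**(F2) Anderson's inequality.** For a symmetric convex Borel set $K$ and any $x$, $\mathbb P(x+G\in K)\le\mathbb P(G\in K)$.

**(F3) Cameron–Martin and Borell inequalities.** Let $K$ be a ball centered at zero. For $f\in\mathbb H$ and $q\ge0$,

$$
\mathbb P(G\in f+K)\ge e^{-\|f\|_{\mathbb H}^2/2}\,\mathbb P(G\in K),\qquad
\mathbb P(G\in K+q\mathbb H_1)\ge\mathsf N\big(\mathsf N^{-1}(\mathbb P(G\in K))+q\big).
$$

**(F4) Matérn small balls** (van der Vaart and van Zanten, 2011, Lemma 3). The process on $[0,1]^d$ with spectral density $(1+|\xi|^2)^{-s-d/2}$, $s>0$, satisfies $-\log\mathbb P(\|G\|_\infty<\eta)\le C\eta^{-d/s}$ for $0<\eta\le1$.

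**(F5) Lyapunov's convexity theorem.** The range of a finite nonatomic $\mathbb R^k$-valued measure is convex. In particular, some measurable set carries exactly half of its total value.

**(F6) Finite-dimensional hit-and-run** (Smith, 1984). On a Euclidean convex body with uniformly distributed directions, the transition density between interior points is bounded below by a positive constant. The chain therefore almost surely visits every nonempty relatively open subset.
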